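# Strong convergence along most uniform meshes for evolution problems governed by Lipschitz families of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the catching-up scheme with $m$ equal steps for maximal monotone differential inclusions in a Hilbert space. The operators are Lipschitz in time for a localized Vladimirov pseudo-distance, and the exact and discrete velocities are uniformly bounded. We prove that the scheme converges strongly in $W^{1,2}$, with uniform error $o(m^{-1/2})$, when $m$ avoids a set of logarithmic density zero. In finite dimension this set can be taken of natural density zero. Convex sweeping processes show that exceptional step numbers do occur. In the plane their proportion can tend to zero arbitrarily slowly, and in $\ell^2$ they can have positive upper density. As an application, we justify a direct method, along most meshes, for Bolza problems with finite-dimensional equi-Lipschitz controls and a cost convex in the velocities.

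**Key words.** maximal monotone operators, sweeping process, catching-up scheme, strong convergence, large sieve, optimal control

**AMS subject classifications.** 34G25, 47H05, 49M25, 65L20

## 1 Introduction

Evolution problems of the form

$$-\dot x(t)\in A(t)x(t)\quad\text{a.e. } t\in[0,1],\qquad x(0)=x_0\in\operatorname{dom}A(0),\tag{1.1}$$

where each $A(t)$ is maximal monotone on a real Hilbert space $H$, describe systems with unilateral constraints, friction or hysteresis. Moreau's *sweeping process* [12] is the case where $A(t)=N_{C(t)}$ is the normal cone to a moving convex set. Solutions are usually constructed by the implicit Euler, or *catching-up*, scheme

$$x_m(0)=x_0,\qquad x_m(t_j)=\big(I+\tfrac1mA(t_j)\big)^{-1}x_m(t_{j-1}),\qquad t_j=j/m,\tag{1.2}$$

with $x_m$ affine between consecutive nodes.

Building on [9, 14], Briceño-Arias, Hoang and Peypouquet [2] use (1.2) to solve (1.1) for controlled operators $A(t)=F(t,\cdot,u(t))$ that are Lipschitz in time for a localized pseudo-distance. In that setting the error is $O(m^{-1/2})$ and the velocities converge weakly. A cost that depends on $\dot x$ calls for strong convergence. To obtain it, [2, Section 4] turns to a different scheme and corrects the control at every node. This requires the control to be able to compensate errors in the state.

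We ask whether such a correction is needed: *does the scheme (1.2) itself converge strongly in $W^{1,2}$?* Under the existence hypotheses of [2], it may fail to do so along the whole sequence, but it always does so along most values of $m$.

### Overview of our main results

We measure the error by

$$\mathcal E_m:=m\|x_m-x\|_\infty^2+\|\dot x_m-\dot x\|_{L^2}^2 .\tag{1.3}$$

The classical estimates say that $\mathcal E_m$ is bounded. Our positive results hold under assumption $(H)$ of Section 3.1, which follows from the existence hypotheses of [2]. They require no gradient structure and no regularity of $\dot x$ beyond boundedness.

- In any Hilbert space, $\mathcal E_m\to0$ as $m\to\infty$ outside a set $E$ with $\sum_{m\in E}1/(m\log 2m)<\infty$ (Theorem 3.4).
- If $\dim H<\infty$, then $\frac1M\sum_{m\le M}\mathcal E_m\to0$, and $E$ can be taken of natural density zero (Theorem 3.5).

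Section 4 shows the limits of these statements, using Lipschitz sweeping processes with bounded convex sets.

- In $\mathbb R^2$, the velocities may fail to converge in $L^1$, and the proportion of exceptional $m\le M$ admits no universal rate of decay (Theorem 4.2).
- In $\ell^2$, the exceptional set can have positive upper density. Thus the logarithm in Theorem 3.4 cannot be dropped (Theorem 4.3).

Section 5 draws the consequences for the direct discretization of Bolza problems. Earlier work is discussed in Section 3.1.

## 2 Preliminaries and examples

### 2.1 Preliminaries

For maximal monotone operators $A,B$ and $r>0$, the pseudo-distance of [2] is

$$\operatorname{dis}_r(A,B)=\sup\Big\{\frac{\langle y-\bar y,\bar z-z\rangle}{1+\|y\|+\|\bar y\|}\ \Big|\ y\in Az,\ \bar y\in B\bar z,\ \|z\|,\|\bar z\|\le r\Big\}.$$

The existence hypotheses of [2] are the following.

- $(E1)$ For each $r$ there is $\alpha_r$ with $\operatorname{dis}_r(A(t),A(s))\le\alpha_r|t-s|$ for all $s,t$.
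- $(E2)$ For each $r$, the least-norm element of $A(t)z$ is bounded uniformly in $t$ and in $z\in\operatorname{dom}A(t)$ with $\|z\|\le r$.
- $(E3)$ With $J_m^j=(I+\frac1mA(t_j))^{-1}$, the quantities $\max_j\operatorname{dist}(0,\operatorname{dom}A(t_j))$ and $\sum_{j=1}^m\|J_m^j0-J_m^{j-1}0\|$ are bounded in $m$.

By [2, Theorem 3.8 and estimate (3.36)], these imply that (1.1) has a unique solution $x$, and that $x$ and all the $x_m$ have a common Lipschitz constant.

The intervals $(t_{j-1},t_j]$ are called *cells*, and $\Pi_m$ denotes averaging over cells. Recall that $\Pi_mg\to g$ in $L^2$ for every $g\in L^2$. We write $\{s\}$ for the fractional part of $s$, and $\mathrm e(s)=\exp(2\pi is)$.

The *upper density* of $E\subset\mathbb N$ is $\limsup_M\#(E\cap[1,M])/M$. If it vanishes, $E$ has *natural density zero*. We call $E$ *thin* if

$$\sum_{m\in E}\frac1{m\log 2m}<\infty .$$

By Kronecker's lemma a thin set has *logarithmic density zero*, that is, $\sum_{m\in E,\,m\le M}1/m=o(\log M)$.

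### 2.2 An example

A mesh can resonate with the data, even for a linear equation.

**Example 2.1** Let $H=\mathbb R$, $x_0=0$ and $A(t)z=z-f(t)$, where $f(t)=\sum_{n\ge1}(n!)^{-1/2}\cos(2\pi n!\,t)$. This lacunary series is $\frac12$-Hölder, and $\operatorname{dis}_r(A(t),A(s))\le|f(t)-f(s)|^2/4$. So $(E1)$ holds, and $(E2)$ and $(E3)$ are immediate.

Take $m=n!$. The terms of index less than $n$ contribute $O(\sqrt{(n-1)!}/m)$ to the error. Those of larger index contribute $O(((n+1)!)^{-1/2})$. The $n$-th term contributes $O(m^{-3/2})$ to $x(1)$, but the scheme sees it as the constant $m^{-1/2}$. Hence $\sqrt m\,(x_m(1)-x(1))\to1-\exp(-1)$ along $m=n!$.

## 3 Strong convergence along most meshes

### 3.1 Assumptions and discussion

We shall assume the following.

$(H)$ There are $L,\alpha>0$ such that (1.1) has an $L$-Lipschitz solution $x$, every $x_m$ is $L$-Lipschitz, and

$$\langle y-\bar y,z-\bar z\rangle\ge-\alpha|t-s|\tag{3.4}$$

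whenever $y\in A(t)z$, $\bar y\in A(s)\bar z$ and $\|y\|,\|\bar y\|,\|z-x_0\|,\|\bar z-x_0\|\le L$.

Conditions $(E1)$–$(E3)$ imply $(H)$ with $\alpha=(1+2L)\alpha_{\|x_0\|+L}$. Every convex sweeping process whose moving set is Lipschitz for the Hausdorff distance also satisfies $(H)$, by [12].

Convergence of the *states* for catching-up schemes is well understood: see [9, 12], the error estimates in [1], and the more recent extensions [4, 5, 8]. The results we know on strong convergence of the *velocities* use additional structure. Véron [13] treats $A(t)=\partial\Phi-f(t)$ with a fixed convex function $\Phi$. The constructions in [2, 6] modify the control. Mordukhovich and Tian [11] consider bounded, continuous right-hand sides that are locally Lipschitz or graph-convex, and trajectories with Riemann integrable velocity. Eisenmann, Kovács, Kruse and Larsson [7] avoid resonance by randomizing the evaluation times, and obtain order $\frac12$ for the states under rough time dependence. Here the scheme is left unchanged, and we count the values of $m$ that can resonate.

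Two of our tools are borrowed. Step 3 in the proof of Theorem 3.4 is the duality argument of the large sieve [10]. Estimate (3.7) is a form of the classical $W^{1,1}$ estimate for the play operator [3].

In this section $c$ denotes constants depending only on $L$ and $\alpha$. We set $v=\dot x$ and $z_m=x_m-x$.

**Lemma 3.1** *Assume $(H)$.*

*i) $\frac d{dt}\|z_m\|^2\le c/m$ a.e. Hence $\|z_m\|_\infty^2\le c/m$ and $\dot z_m\rightharpoonup0$ in $L^2$.*

*ii) The function $\langle z_m,z_n\rangle$ vanishes at $0$ and has total variation at most $c(1/m+1/n)$.*

**Proof.** Put $\tau_m(t)=\lceil mt\rceil/m$, $x_\infty=x$ and $\tau_\infty(t)=t$. For $m,n\in\mathbb N\cup\{\infty\}$, inequality (3.4) gives $\langle\dot x_m-\dot x_n,x_m(\tau_m)-x_n(\tau_n)\rangle\le\alpha|\tau_m-\tau_n|$. Therefore

$$\tfrac d{dt}\|x_m-x_n\|^2\le2(\alpha+2L^2)(1/m+1/n).$$

Taking $n=\infty$ proves i). A nonnegative absolutely continuous function on $[0,1]$ that vanishes at $0$ and has derivative at most $a$ has total variation at most $2a$. So ii) follows by polarization. △

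Define $D_m(t)=m\|z_m(t)\|^2+\int_0^t\|\dot z_m\|^2$. Since $D_m\ge0$, $D_m(0)=0$ and $\dot D_m\le c$, we have

$$\mathcal E_m\le2\max_jD_m(t_j)+\frac cm,\qquad \mathcal E_m^2\le c\int_0^1D_m\le\frac cm\sum_{j=0}^{m-1}D_m(t_j)+\frac cm.\tag{3.5}$$

The next lemma compares $D_m$ with the error of a Riemann sum. Let $v_m^j$ be the value of $\dot x_m$ on the $j$-th cell, and set

$$B_m(t)=\int_0^t\langle v,\dot z_m\rangle,\qquad y_m=\langle v,z_m\rangle-B_m,\qquad p_m^j=\langle v_m^j,z_m(t_j)\rangle-B_m(t_j).$$

Let $p_m$ be the step function with values $p_m^j$, and let $\kappa=\alpha+6L^2$.

**Lemma 3.2** *Assume $(H)$. Then:*

*i) $\|B_m\|_\infty+\|y_m\|_\infty\to0$.*

*ii) $p_m^j\le y_m(s)+\kappa|s-t_j|$ for every $j$ and a.e. $s\in[0,1]$.*

*iii) $\frac12D_m(t_j)=m\int_0^{t_j}(p_m-y_m)+o(1)$, uniformly in $j$.*

**Proof.** The $B_m$ are equi-Lipschitz, and they tend to $0$ pointwise by Lemma 3.1. This gives i). Next, for $\xi\in H$,

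$$\langle\xi,z_m(t)\rangle-B_m(t)-y_m(s)=\langle\xi-v(s),z_m(t)\rangle+\int_s^t\langle v(s)-v(r),\dot z_m(r)\rangle\,dr.\tag{3.6}$$

Take $\xi=v_m^j$ and $t=t_j$. By (3.4), the first term on the right is at most $(\alpha+2L^2)|s-t_j|$. The second is at most $4L^2|s-t_j|$. This proves ii).

Now integrate the same identity over the $j$-th cell and multiply by $m$. The last term contributes at most $4L\int_{t_{j-1}}^{t_j}\|v-\Pi_mv\|$ in absolute value. The other term contributes

$$m\langle z_m(t_j)-z_m(t_{j-1}),z_m(t_j)\rangle=\frac m2\big(\|z_m(t_j)\|^2-\|z_m(t_{j-1})\|^2\big)+\frac12\int_{t_{j-1}}^{t_j}\|\Pi_m\dot z_m\|^2 .$$

Since $\Pi_m\dot z_m-\dot z_m=v-\Pi_mv\to0$ in $L^2$, summation gives iii). △

The last lemma is needed only in finite dimension. For $f$ continuous on a compact interval $I$, let

$$\operatorname{env}_If(t)=\min_{s\in I}\big(f(s)+\kappa|t-s|\big)$$

be its largest $\kappa$-Lipschitz minorant. We omit the subscript when $I=[0,1]$.

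**Lemma 3.3** *Given $d\in\mathbb N$ and $\varepsilon>0$, there is $n_0=n_0(d,\varepsilon,\kappa)$ with the following property. For every compact interval $I\subset[0,1]$ and every subspace $V\subset L^1(I)$ of dimension at most $d$, there is a set $\Gamma$ of at most $n_0$ functions, bounded by $\kappa$, such that*

$$\min_{\gamma\in\Gamma}\|(\operatorname{env}f)'-\gamma\|_{L^1(I)}\le\|f'-g\|_{L^1(I)}+\varepsilon\big(|I|+\|g\|_{L^1(I)}\big)$$

*for all $f\in W^{1,1}(0,1)$ and $g\in V$.*

**Proof.** Let $I=[a,b]$. We first show that

$$\|(\operatorname{env}_If_1)'-(\operatorname{env}_If_2)'\|_{L^1(I)}\le\|f_1'-f_2'\|_{L^1(I)}.\tag{3.7}$$

Put $Tf(t)=\min_{a\le s\le t}(f(s)+\kappa(t-s))$ and $r_k=f_k-Tf_k\ge0$. Then $Tf_k$ is absolutely continuous, $r_k(a)=0$, and $(Tf_k)'\le\kappa$ with equality where $r_k>0$. Considering separately the sets where $r_1>r_2$, $r_1<r_2$ and $r_1=r_2$, we get

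$$|r_1-r_2|'+|(Tf_1)'-(Tf_2)'|\le|f_1'-f_2'|\quad\text{a.e.}$$

Thus $T$ satisfies (3.7). So does $\operatorname{env}_I$, which is the composition of $T$ with its time-reversed version.

On $I$, the function $Y=\operatorname{env}f$ is the minimum of $\operatorname{env}_If$, $Y(a)+\kappa(t-a)$ and $Y(b)+\kappa(b-t)$. As $Y$ is $\kappa$-Lipschitz, there are $a'\le b'$ in $I$ such that $Y'=\kappa$ on $(a,a')$, $Y'=(\operatorname{env}_If)'$ on $(a',b')$, and $Y'=-\kappa$ on $(b',b)$.

The ball of radius $\kappa|I|/\varepsilon$ in $V$ has an $\varepsilon|I|/2$-net with at most $(1+4\kappa/\varepsilon^2)^d$ elements. Divide $I$ into $\lceil8\kappa/\varepsilon\rceil$ equal parts. Let $\Gamma$ consist of $0$ and of the three-piece functions just described, with $f'$ in the net and $a',b'$ among the division points.

If $g$ lies in the ball, the claim follows from (3.7), since rounding $a'$ and $b'$ down costs at most $\varepsilon|I|/2$. Otherwise $\|Y'\|_{L^1(I)}\le\kappa|I|\le\varepsilon\|g\|_{L^1(I)}$, and we take $\gamma=0$. △

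### 3.2 Main results

**Theorem 3.4** *Assume $(H)$. There is a thin set $E\subset\mathbb N$ such that $\mathcal E_m\to0$ as $m\to\infty$, $m\notin E$.*

**Proof.** It suffices to show that $E_\delta=\{m\mid\mathcal E_m>\delta\}$ is thin for every $\delta>0$. Indeed, we may then remove finitely many elements from each $E_{1/k}$ so that the sum defining thinness is below $2^{-k}$, and let $E$ be the union.

*Step 1: reduction to Fourier coefficients.* Fix $\eta\in(0,1)$. Choose a $1$-periodic trigonometric polynomial $\rho\ge0$ with

$$\int_0^1\rho=1,\qquad\int_0^1(1-s)\rho(s)\,ds\le\eta.$$

A Fejér mean of sufficiently high order of a continuous bump supported in $[1-\eta/2,1]$ will do. Averaging Lemma 3.2 ii) over each cell with weight $\rho(ms)$, and using iii), we obtain

$$\tfrac12D_m(t_j)\le m\int_0^{t_j}(\rho(mt)-1)y_m(t)\,dt+\kappa\eta+o(1).$$

Averaging over $j=0,\dots,m-1$ produces the weight $1-\lceil mt\rceil/m$. By Lemma 3.2 i), replacing it with $1-t$ costs $o(1)$. The Fourier coefficients of $\rho$ are bounded by $1$, so (3.5) gives

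$$\mathcal E_m^2\le c\eta+c\sum_{l=1}^{\deg\rho}|a_{m,l}|+o(1),\qquad a_{m,l}=m\int_0^1(1-t)\,\mathrm e(lmt)\,y_m(t)\,dt .$$

It remains to show that $\{m\mid|a_{m,l}|>\varepsilon\}$ is thin for fixed $l\ge1$ and $\varepsilon>0$.

*Step 2: only frequencies of $v$ comparable to $lm$ matter.* Extend the scalar product bilinearly to the complexification of $H$. We have

$$\int_0^1\mathrm e(lmt)\langle g,\dot z_m\rangle\,dt\to0\quad\text{for every }g\in L^2.\tag{3.8}$$

Indeed, replacing $g$ and $\dot z_m$ by their cell averages costs $o(1)$, and $\mathrm e(lmt)$ has mean zero on each cell.

The function $(1-t)B_m$ vanishes at both endpoints. Integrating by parts, and using (3.8) and Lemma 3.2 i), we see that $B_m$ contributes $o(1)$ to $a_{m,l}$.

Let $M$ be the power of $2$ with $M\le m<2M$. Write $v=\sum_{\nu\in\mathbb Z}\hat v_\nu\mathrm e(\nu t)$, and let $w_M$ be the part of this series with $lM/2\le|\nu|<4lM$. Each $\nu$ lies in at most three such bands, so

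$$\sum_M\|w_M\|_{L^2}^2\le3L^2.\tag{3.9}$$

Put $\zeta_m=(1-t)z_m$, which also vanishes at both endpoints. For $\nu$ outside the band, $|lm+\nu|\ge m/4$. Integration by parts yields

$$m\Big|\int_0^1\mathrm e(lmt)\langle v-w_M,\zeta_m\rangle\Big|\le\sum_{\nu\in\mathbb Z}\Big|\int_0^1\mathrm e((lm+\nu)t)\langle\hat v_\nu,\dot\zeta_m\rangle\Big| .$$

Each term on the right tends to $0$ by (3.8). By the Cauchy–Schwarz and Bessel inequalities, the terms with $|\nu|>n$ add up to at most $c(\sum_{|\nu|>n}\|\hat v_\nu\|^2)^{1/2}$. Hence the sum tends to $0$, and

$$a_{m,l}=\tilde a_m+o(1),\qquad\tilde a_m=m\int_0^1\mathrm e(lmt)\langle(1-t)w_M,z_m\rangle\,dt .$$

*Step 3: one band cannot resonate with many meshes.* Let $\mathcal M$ be the set of $m\in[M,2M)$ with $|\tilde a_m|>\varepsilon/2$. Choose unimodular $\lambda_m$ with $\lambda_m\tilde a_m=|\tilde a_m|$. Then

$$\frac{\varepsilon\,\#\mathcal M}{4M}\le\|w_M\|_{L^2}\Big\|\sum_{m\in\mathcal M}\lambda_m\mathrm e(lmt)z_m\Big\|_{L^2}.$$

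For $m,n\in\mathcal M$, Lemma 3.1 ii) and an integration by parts give

$$\Big|\int_0^1\mathrm e(l(m-n)t)\langle z_m,z_n\rangle\,dt\Big|\le\frac c{M(1+|m-n|)}.$$

So the squared norm of the sum is at most $c\,\#\mathcal M\log(2M)/M$. It follows that

$$\frac{\#\mathcal M}{M\log2M}\le c\,\varepsilon^{-2}\|w_M\|_{L^2}^2 .$$

Summing over the powers of $2$ and using (3.9) completes the proof. △

**Theorem 3.5** *Assume $(H)$ and $\dim H<\infty$. Then $\frac1M\sum_{m\le M}\mathcal E_m\to0$. In particular, the set $E$ in Theorem 3.4 can be chosen of natural density zero.*

**Proof.** It suffices to treat averages over $m\in[M,2M)$, with $M$ a power of $2$. Fix $\eta,\varepsilon\in(0,1)$ and a power $R$ of $2$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $m$ and $j$.

*Step 1: passage to a Lipschitz function.* Put $\sigma=\eta/M$. Let $f_m(t)=\frac1\sigma\int_{t-\sigma}^ty_m$ for $t\ge\sigma$, and $f_m(t)=f_m(\sigma)$ for $t<\sigma$. Set $Y_m=\operatorname{env}f_m$. Lemma 3.2 gives

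$$p_m^j\le Y_m(t_j)+\kappa\sigma,\qquad\|Y_m\|_\infty=o(1),\qquad m\Big|\int_0^{t_j}(f_m-y_m)\Big|\le cm\sigma\|y_m\|_\infty=o(1).$$

Moreover $Y_m\le f_m$, and

$$Y_m(t_j)-m\int_{t_{j-1}}^{t_j}Y_m=\int_{t_{j-1}}^{t_j}\{mt\}\,\dot Y_m\,dt.$$

With $\psi(s)=\{s\}-\frac12$, Lemma 3.2 iii) therefore yields

$$\tfrac12D_m(t_j)\le\int_0^{t_j}\psi(mt)\dot Y_m\,dt+2\kappa\eta+o(1).\tag{3.10}$$

*Step 2: $\dot f_m$ is bounded in $L^1$.* By Lemma 3.2 ii), the function $y_m-p_m+\kappa/m$ is nonnegative. By iii), its integral is at most $c/m$ for large $M$. Also, for a.e. $t>\sigma$,

$$\sigma\dot f_m(t)=y_m(t)-y_m(t-\sigma)\le y_m(t)-p_m(t)+\kappa/m+\kappa\sigma .$$

Hence the positive part of $\dot f_m$ has integral at most $c/\eta$. Since $\int_0^1\dot f_m=o(1)$, we get $\|\dot f_m\|_{L^1}\le c/\eta$ for large $M$.

*Step 3: locally, $\dot f_m$ is close to a fixed finite-dimensional space.* Let $w(t)=(v(t)-v(t-\sigma))/\sigma$ for $t>\sigma$, and $w(t)=0$ otherwise. Continuity of translations in $L^1$ gives $\|w\|_{L^1}=o(M)$. Together with (3.6), applied with $\xi=v(t)$ and $s=t-\sigma$, it also gives $\|\dot f_m-\langle w,z_m\rangle\|_{L^1}=o(1)$.

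Divide $[0,1]$ into intervals $I$ of length $R/M$, with left endpoints $a_I$. Put $g_m=\langle w,z_m(a_I)\rangle$ on $I$. Then

$$\|\dot f_m-g_m\|_{L^1}\le2L\tfrac RM\|w\|_{L^1}+o(1)=o(1).$$

On $I$, the function $g_m$ belongs to $V_I=\{\langle w,\xi\rangle\mid\xi\in H\}$. This space does not depend on $m\in[M,2M)$. Let $\Gamma_I$ be the set that Lemma 3.3 associates with it. By (3.5), (3.10) and Step 2,

$$\mathcal E_m\le c\Big(\eta+\frac\varepsilon\eta\Big)+c\sum_I\sum_{\gamma\in\Gamma_I}\Big|\int_I\psi(mt)\gamma(t)\,dt\Big|+o(1).$$

Here the one interval cut by $t_j$ contributes at most $\kappa R/M=o(1)$ to (3.10).

*Step 4: averaging over $m$.* For $l\ne0$ and $|\gamma|\le\kappa$, the Cauchy–Schwarz and Bessel inequalities give

$$\frac1M\sum_{M\le m<2M}\Big|\int_I\mathrm e(lmt)\gamma\Big|\le\kappa\sqrt{|I|/M}=\frac{\kappa|I|}{\sqrt R}.$$

The function $\psi$ has mean zero and Fourier coefficients of modulus $1/(2\pi|l|)$. Its part with $|l|>R$ has $L^2(0,1)$ norm at most $R^{-1/2}$. Since $m|I|\ge1$, this part contributes at most $2\kappa|I|R^{-1/2}$ to each integral. Consequently,

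$$\limsup_M\frac1M\sum_{M\le m<2M}\mathcal E_m\le c\Big(\eta+\frac\varepsilon\eta+n_0(\dim H,\varepsilon,\kappa)\frac{\log2R}{\sqrt R}\Big).$$

Let $R\to\infty$, then $\varepsilon\to0$, then $\eta\to0$.

By the Koopman–von Neumann lemma, a bounded nonnegative sequence whose averages tend to $0$ tends to $0$ outside a set of natural density zero. Intersecting that set with the set of Theorem 3.4 gives the last assertion. △

## 4 Exceptional meshes

### 4.1 Sweeping processes with prescribed trajectories

We first choose the exact and discrete trajectories, and then fit a moving set to them.

**Lemma 4.1** *Let $\mathbf n\in H$ be a unit vector. Let $\mathcal S$ be a nonempty set of triples $(t,z,p)\in[0,1]\times H\times H$ with $\|z\|\le R$ and $\|p-\mathbf n\|\le\frac12$. Suppose that*

$$\langle p,z'-z\rangle\ge-k|t-t'|\quad\text{for all }(t,z,p),(t',z',p')\in\mathcal S.$$

*Then there are bounded closed convex sets $C(t)$ with a common point, $2k$-Lipschitz in $t$ for the Hausdorff distance, such that $-p\in N_{C(t)}(z)$ for every $(t,z,p)\in\mathcal S$.*

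**Proof.** Let $C(t)$ be the set of points $y=y_0+s\mathbf n$, with $y_0\perp\mathbf n$, $\|y_0\|\le R$ and $s\le4R$, such that

$$\langle p',y-z'\rangle\ge-k|t-t'|\quad\text{for all }(t',z',p')\in\mathcal S.$$

Since $\langle p',\mathbf n\rangle\ge\frac12$, this set is bounded. It contains the whole face $s=4R$, where $\langle p',y-z'\rangle\ge2R-\frac12R-\frac32R=0$.

Moving a point of $C(t)$ a distance $2k|t-\bar t|$ in the direction $\mathbf n$, and stopping at that face if necessary, gives a point of $C(\bar t)$. Finally, if $(t,z,p)\in\mathcal S$, then $z\in C(t)$ by hypothesis, and $\langle p,y-z\rangle\ge0$ on $C(t)$ by construction. △

The operators $N_{C(t)}$ satisfy $(E1)$ and $(E2)$. They also satisfy $(E3)$ once the origin is moved to the common point, since then $J_m^j0=0$.

We apply the lemma as follows. Take a Lipschitz curve $x$ with an everywhere defined velocity $v$. To each $m$ in a set $\mathcal N\subset\mathbb N$, assign a *displacement* $d:[0,1]\to H$, with a bound independent of $m$. Write $\Delta f(t)=f(t)-f(t-1/m)$. The set $\mathcal S$ consists of two kinds of triples:

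- the *exact* triples $(t,x(t),v(t))$, to which we assign the displacement $0$;
- the *discrete* triples $\big(t,(x+d)(t),m\Delta(x+d)(t)\big)$, for $m\in\mathcal N$ and $t=t_1,\dots,t_m$.

Since $x$ is Lipschitz, the lemma applies once we have $\|p-\mathbf n\|\le\frac12$ and, for some constant $c$,

$$\langle p,d'(t')-d(t)\rangle\ge-c|t-t'|.\tag{4.11}$$

Here $(t,z,p)$ is any triple, $d$ is its displacement, $d'$ is any of the displacements (including $0$), and $t'\in[0,1]$. Then $x$ solves the resulting sweeping process, and for $m\in\mathcal N$ the points $(x+d)(t_j)$ are the catching-up iterates started from $x(0)+d(0)$.

### 4.2 Our results

**Theorem 4.2** *Let $(\lambda_M)$ be any positive sequence tending to $0$. There is a sweeping process in $\mathbb R^2$, with compact convex sets that are Lipschitz in time, which satisfies $(E1)$–$(E3)$ and for which*

$$E^*=\{m\mid\|\dot x_m-\dot x\|_{L^1}\ge10^{-5}\}$$

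*is infinite, with $\#(E^*\cap[1,M])\ge\lambda_MM$ for infinitely many $M$.*

**Proof.** *Step 1: construction.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbf n=1$, $\beta=10^{-3}$ and $\varepsilon_n=\beta^n$ for $n\ge1$. Let $s$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Let $\chi$ be the $1$-periodic symmetric tent of height $1$ supported on $[\frac18,\frac38]$. It is $8$-Lipschitz and has mean $\frac18$.

We choose integers $M_n$ inductively, and put

$$\mathcal N_n=\{m\in\mathbb N\mid M_n<m\le(1+\varepsilon_n^2)M_n\}.$$

Let $P_n\subset[0,1]$ be the finite set consisting of $0$, $1$ and, for all $k<n$, the jumps of $s(M_k\cdot)$ and the nodes of the meshes in $\mathcal N_k$. Choose $r_n>0$ and a Lipschitz function $\theta_n:[0,1]\to[0,1]$ that vanishes within distance $2r_n$ of $P_n$ and has integral at least $\frac{15}{16}$. Then take $M_n$ so large that, with $M_0=1$,

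$$M_n\ge32M_{n-1},\qquad\operatorname{Lip}\theta_n\le\varepsilon_n^2M_n,\qquad\frac1{\varepsilon_nM_n}\le r_n,\qquad\#\mathcal N_n\ge2M_n\lambda_{2M_n}.$$

Define

$$\omega(t)=\sum_{k\ge1}\varepsilon_ks(M_kt),\qquad\omega_n(t)=\sum_{k<n}\varepsilon_ks(M_kt),\qquad x(t)=\int_0^t\exp(i\omega).$$

Note that $|\omega-\omega_{n+1}|\le2\beta\varepsilon_n$. To every $m\in\mathcal N_n$ we assign the displacement

$$d_n=g_n\exp(i\omega_n)\Big(\frac i{\varepsilon_n}-\gamma_n\Big),\qquad g_n(t)=\frac\beta{M_n}\theta_n(t)\chi(M_nt),$$

where $\gamma_n(t)=\frac14$ if $\lfloor M_nt\rfloor$ is even and $\gamma_n(t)=\frac12$ otherwise. Then $|d_n|\le r_n$, and both $g_n$ and $\gamma_ng_n$ are $9\beta$-Lipschitz. We say that the corresponding triples have level $n$. Exact triples have level $\infty$.

*Step 2: the discrete velocities.* Let $m=M_n+h\in\mathcal N_n$. One step changes $M_nt$ by $1-h/m$, so

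$$m|\Delta g_n|\le\frac\beta{M_n}(\operatorname{Lip}\theta_n+8h)\le9\beta\varepsilon_n^2,\qquad m\Big|\int_{t-1/m}^ts(M_n\cdot)\Big|\le\varepsilon_n^2.\tag{4.12}$$

Also $m|\Delta(\gamma_ng_n)|\le\beta$. If $[t-1/m,t]$ misses $P_n$, then $\omega_n$ is constant on it, and

$$\tilde p:=\exp(-i\omega_n)p=m\int_{t-1/m}^t\exp(i(\omega-\omega_n))+\frac{i\,m\Delta g_n}{\varepsilon_n}-m\Delta(\gamma_ng_n).$$

Therefore

$$|\operatorname{Im}\tilde p|\le12\beta\varepsilon_n,\qquad|\operatorname{Re}\tilde p-1|\le2\beta,\qquad|\arg\tilde p|\le\varepsilon_n/8.\tag{4.13}$$

If the interval meets $P_n$, then $d_n$ vanishes on it, and $p$ is an average of $\exp(i\omega)$. In all cases $|p-1|\le\frac12$.

*Step 3: verification of (4.11).* For any $p\neq0$, with $\phi=\arg p-\omega_n(t')$,

$$\langle p,d_n(t')\rangle=|p|\,g_n(t')\Big(\frac{\sin\phi}{\varepsilon_n}-\gamma_n(t')\cos\phi\Big).\tag{4.14}$$

Inequality (4.11) is a consequence of the following three facts.

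(a) *A triple of level $n$ satisfies $\langle p,d_n(t)\rangle\le0$.* If $d_n(t)\ne0$, then (4.13) applies, and the bracket in (4.14) is negative for $t'=t$.

(b) *A triple of level $n$ satisfies $\langle p,d_n(t')-d_n(t)\rangle\ge-3|t-t'|$.* This is clear if $|t-t'|\ge r_n$, or if $d_n(t)=d_n(t')=0$. Otherwise $t'$ and $[t-1/m,t]$ lie in the same component of the complement of $P_n$. There,

$$\langle p,d_n\rangle=g_n\operatorname{Im}\tilde p/\varepsilon_n-\gamma_ng_n\operatorname{Re}\tilde p,$$

which is $1$-Lipschitz by (4.13).

(c) *A triple of level $k\ne n$ satisfies $\langle p,d_n(t')\rangle\ge-2|t-t'|$.* We may assume that $d_n(t')\ne0$ and $|t-t'|<r_n$. Then $\operatorname{dist}(t,P_n)>r_n$, which forces $k>n$. Moreover, $\omega_n$ is constant on an interval containing $t'$ and $[t-1/M_k,t]$, where $1/M_\infty=0$.

By Step 2, $\phi$ lies within $\varepsilon_n/4$ of the convex hull of the values of $\varepsilon_ns(M_n\cdot)$ on $[t-1/M_k,t]$. If $|t-t'|\le1/(16M_n)$, all these values equal $\varepsilon_n$, because $\{M_nt'\}\in[\frac18,\frac38]$. Then (4.14) is nonnegative. Otherwise, $|\phi|\le\frac54\varepsilon_n$ gives $|\langle p,d_n(t')\rangle|\le4\beta/M_n\le|t-t'|$.

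*Step 4: the error.* Since $d_n(0)=0$, Lemma 4.1 gives a sweeping process with $x_m(t_j)-x(t_j)=d_n(t_j)$ for $m\in\mathcal N_n$. If $g_n(t_j)\ne0$, then $\gamma_n(t_j)\ne\gamma_n(t_{j-1})$. Hence, at every node,

$$|\Delta d_n|\ge\tfrac14g_n-\tfrac12|\Delta g_n|.$$

Moreover $\chi(M_nt_j)=\chi(-ht_j)$. The function $\theta_n(t)\chi(-ht)$ is $9\varepsilon_n^2M_n$-Lipschitz and has integral at least $\frac1{16}$. Using (4.12), we conclude that

$$\|\dot x_m-\dot x\|_{L^1}\ge\sum_{j=1}^m|\Delta d_n(t_j)|\ge\frac\beta4\Big(\frac1{16}-9\varepsilon_n^2\Big)-\frac92\beta\varepsilon_n^2>10^{-5}.$$

Thus $\mathcal N_n\subset E^*\cap[1,2M_n]$ for every $n$. △

In infinite dimension, a small perturbation of the velocity can resonate with a fixed proportion of the meshes. The construction exploits the harmonic sum that appears in Step 3 of the proof of Theorem 3.4.

**Theorem 4.3** *There is a sweeping process in $\ell^2$, with bounded closed convex sets that are Lipschitz in time, which satisfies $(E1)$–$(E3)$ and for which $\{m\mid\|\dot x_m-\dot x\|_{L^1}\ge\frac1{30}\}$ has positive upper density.*

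**Proof.** Here $c$ denotes absolute constants, and $\delta\le\frac1{10}$ is a positive number chosen small in terms of them. Let $H=(\bigoplus_nH_n)\oplus\mathbb R\mathbf n$. Each $H_n$ is a finite-dimensional complex space, regarded as a real one.

*Step 1: construction.* Level $n$ depends on two large integers $N=N_n$ and $\Lambda=\Lambda_n$. We omit the index $n$ where possible, and put $M=N\Lambda$. For $\sigma\in\mathbb Z+\frac12$, define

$$h(\sigma)=\Big(1-\frac{|\sigma|}N\Big)_+,\qquad b(\sigma)=(1-i\operatorname{sgn}\sigma)\frac{h(\sigma)}{|\sigma|},\qquad S=\sum_\sigma\frac{h(\sigma)}{|\sigma|},\qquad a=\frac1{\sqrt{NS}}.$$

Then $S=2\log N+O(1)$, $\sum|b|=\sqrt2S$ and $\sum|b|^2\le c$. We take $N$ so large that $N\ge1/\delta$ and $S\le3\log(1+\delta N)$.

The coordinates of $H_n$ are indexed by the $3N$ numbers $\nu\in(\mathbb Z+\frac12)\cap(0,3N)$. Set

$$\theta(t)=\exp\big(-\delta\Lambda(\tfrac12-t)_+\big),\qquad\gamma(t)=\frac{2+\cos\pi Mt}{10},\qquad w_n(t)=a\theta(t)\big(\mathrm e(\Lambda\nu t)\big)_\nu.$$

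Let $x(0)=0$ and $v=\mathbf n+\sum_nw_n$. For each integer $q\in[N,(1+\delta)N]$, assign to all $m$ with $q\le m/\Lambda\le q+\delta$ the displacement

$$d_q(t)=\frac{a\theta(t)}\Lambda\big(b(\nu-q)\,\mathrm e(\Lambda\nu t)\big)_\nu-\frac{\theta(t)^2\gamma(t)}M\,\mathbf n .$$

This level contains at least $\delta^2M$ step numbers, all in $[M,(1+2\delta)M]$. The choice of $a$ gives

$$\langle w_n(t),d_q(t)\rangle=\theta(t)^2/M.\tag{4.15}$$

*Step 2: the discrete velocities.* Consider a discrete triple $(t,z,p)$ with step number $m$ and displacement $d_q$. Put $\mu=m/\Lambda$ and $\vartheta(r)=\theta(t-r/m)/\theta(t)$, so that $0\le1-\vartheta\le\delta/\mu$ on $[0,1]$. The coordinate $\nu=q+\sigma$ of $p$ is $a\theta(t)\mathrm e(\Lambda\nu t)P(\sigma)$, where

$$P(\sigma)=\int_0^1\vartheta(r)\,\mathrm e\Big(-\frac{(q+\sigma)r}\mu\Big)dr+\mu\Big(1-\vartheta(1)\,\mathrm e\Big(-\frac{q+\sigma}\mu\Big)\Big)b(\sigma).$$

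The integral is $c/N$-Lipschitz in $\sigma\in\mathbb R$, and it is $O(\delta/N)$ at $\sigma=\mu-q$. Since $\vartheta(1)\mathrm e(-q/\mu)=1+O(\delta/\mu)$, the second term equals

$$2\pi(1+i\operatorname{sgn}\sigma)\,\Theta(\sigma)+O(\delta|b(\sigma)|),\qquad\Theta(\sigma)=h(\sigma)\int_0^1\mathrm e(-\sigma r/\mu)\,dr .$$

The function $\Theta$ is $c/N$-Lipschitz on $\mathbb R$, and $\Theta(0)=1$. So $(1+i\operatorname{sgn}\sigma)(\Theta-1)$ is also $c/N$-Lipschitz. Hence $|P|\le c$, and on $\mathbb Z+\frac12$,

$$P(\sigma)=2\pi(1+i\operatorname{sgn}\sigma)+P_1(\sigma)+P_2(\sigma),\tag{4.16}$$

where $P_1$ is $c/N$-Lipschitz, $|P_1(\sigma)|\le c|\sigma|/N$ and $|P_2|\le c\delta|b|$.

For an exact triple, or a triple of another level, the $H_n$-component of $p$ is a value or an average of $w_n$. Thus, for every triple, the coordinates of $p$ in $H_n$ are bounded by $ca$, and this component has squared norm at most $c/S$. Also $\langle p,\mathbf n\rangle\in[0.6,1.4]$. If $N_n$ grows fast enough, then $v$ is well defined and $\|p-\mathbf n\|\le\frac12$ for all triples.

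The same coordinate bound shows that $\langle p,d_q(\cdot)\rangle$ is Lipschitz with constant $ca^2NS+c\le c$, for every triple. It therefore suffices to verify (4.11) for $t'=t$.

*Step 3: comparison within one level.* For the triple of Step 2 and a displacement $d_{q+k}$ of the same level,

$$\langle p,d_{q+k}(t)\rangle=\frac{\theta(t)^2}M\Big(\frac{Q(k)}S-\langle p,\mathbf n\rangle\gamma(t)\Big),\qquad Q(k)=\operatorname{Re}\sum_\sigma P(\sigma+k)\overline{b(\sigma)}.$$

The first term of (4.16) contributes nothing to $Q(0)$, since $(1\pm i)^2$ is purely imaginary. Hence $|Q(0)|\le c$, and for large $N$,

$$\langle p,d_q(t)\rangle\le-\frac{\theta(t)^2}{20M}.\tag{4.17}$$

Now let $1\le|k|\le\delta N$. The first term of (4.16) contributes $4\pi\sum h(\sigma)/|\sigma|$ to $Q(k)-Q(0)$, where the sum runs over the $\sigma$ between $0$ and $-k$. Therefore

$$Q(k)-Q(0)\ge2\pi\log(1+|k|)-c\frac{|k|S}N-c\delta .$$

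Concavity of the logarithm and the choice of $N$ give $|k|S/N\le3\delta\log(1+|k|)$. So $Q(k)\ge Q(0)$ if $\delta$ is small, and $\langle p,d_{q+k}(t)-d_q(t)\rangle\ge0$.

*Step 4: the remaining comparisons.* The case $d'=0$ follows from (4.17). For an exact triple, (4.15) gives $\langle p,d_q(t)\rangle\ge0$.

At a fixed level, $\theta$ is bounded away from $0$ and $w_n$ is uniformly continuous. Also $\|d_q\|_\infty\le c/\Lambda$. We can thus choose the $\Lambda_n$ inductively so large that the following hold for all $k<n$:

1. $M_n>2M_k$.
2. If $m\ge M_n$ and $\bar w$ is the average of $w_k$ over $[t-1/m,t]$, then $\langle\bar w,d(t)\rangle\ge\theta_k(t)^2/(2M_k)$ for every displacement $d$ of level $k$.
3. Every displacement $d$ of level $n$ satisfies $\frac32\|d\|_\infty\le\theta_k(0)^2/(20M_k)$.

Suppose the triple has level $n$ and $d'$ has level $k<n$. Condition 2 and the bound $\langle p,\mathbf n\rangle\gamma_k\le0.42$ give $\langle p,d'(t)\rangle\ge0$, while $\langle p,d(t)\rangle\le0$ by (4.17). If the levels are reversed, condition 3 and (4.17) give $\langle p,d'(t)-d(t)\rangle\ge0$. This proves (4.11), and Lemma 4.1 applies.

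*Step 5: the error.* We have $M\|d_q(0)\|\le cN\exp(-\delta\Lambda/2)$, so we may also require $M\|d_q(0)\|\le\delta$ when choosing $\Lambda$. Projections are nonexpansive. Hence the iterates $x_m(t_j)$, started from $x(0)$, stay within $\delta/M$ of $(x+d_q)(t_j)$.

Write $m=M+k$, with $0\le k\le2\delta M$. Then $\cos(\pi Mt_j)=(-1)^j\cos(\pi kt_j)$. Keeping only the $\mathbf n$-component and the cells contained in $[\frac12,1]$, where $\theta=1$, we get

$$\|\dot x_m-\dot x\|_{L^1}\ge\frac1{10M}\sum_{t_{j-1}\ge1/2}2|\cos\pi kt_j|-c\delta\ge\frac15\int_{1/2}^1\cos^2(\pi kt)\,dt-c\delta\ge\frac1{20}-c\delta .$$

For small $\delta$ this exceeds $\frac1{30}$. The step numbers concerned have upper density at least $\delta^2/2$. △

## 5 Optimality

Let $A(t)=F(t,\cdot,u(t))$, where $u$ takes values in a finite-dimensional space $K$ and each $F(t,\cdot,\mathrm u)$ is maximal monotone. Let $\mathbb U$ be the set of $\mathcal L$-Lipschitz controls with $u(0)=u_0$. Write $x^u$ and $x_m^u$ for the solutions of (1.1) and (1.2), and set

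$$J[x,u]=\varphi(x(1))+\int_0^1\ell(t,x,u,\dot x,\dot u)\,dt .$$

Problem $(P)$ is to minimize $J[x^u,u]$ over $\mathbb U$. Problem $(P_m)$ is to minimize $J[x_m^u,u]$ over those $u\in\mathbb U$ that are affine on each cell. Denote the infima by $V$ and $V_m$. We assume the following.

- $(O1)$ Assumption $(H)$ holds for all $u\in\mathbb U$ with the same constants. Moreover, (3.4) holds for $y\in F(t,z,\mathrm u)$ and $\bar y\in F(s,\bar z,\bar{\mathrm u})$, with right-hand side $-\alpha(|t-s|+\|\mathrm u-\bar{\mathrm u}\|)$, whenever $y,\bar y,z,\bar z$ are bounded as in $(H)$ and $\mathrm u,\bar{\mathrm u}$ are within $\mathcal L$ of $u_0$.
- $(O2)$ The functions $\varphi$ and $\ell$ are real-valued, $\varphi$ is continuous, and $\ell$ is uniformly continuous on bounded sets and convex in $(\dot x,\dot u)$.

In [2], Bolza costs are handled by adding a penalty that refers to a given minimizing sequence. The direct method there concerns terminal costs, and its compactness argument gives weak convergence of the velocities. Problem $(P_m)$ has a running cost and uses no information about minimizers of $(P)$.

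**Theorem 5.1** *Assume $(O1)$ and $(O2)$.*

*i) Problem $(P)$ has a solution, and $\liminf_mV_m=V$.*

*ii) There is a thin set $E$, of natural density zero if $\dim H<\infty$, such that $V_m\to V$ along $m\notin E$.*

*iii) Every sequence of feasible pairs for $(P_m)$, $m\notin E$, with cost $V_m+o(1)$ has a subsequence converging uniformly to a solution of $(P)$. The convergence is strong in $W^{1,2}$ if $\ell-\mu\|(\dot x,\dot u)\|^2$ is convex in $(\dot x,\dot u)$ for some $\mu>0$.*

*iv) One can have $\limsup_mV_m>V$, even when $H=\mathbb R^2$.*

**Proof.** Under $(O1)$, the argument of Lemma 3.1 gives

$$\|x_m^{u'}-x^u\|_\infty^2\le c\,(1/m+\|u'-u\|_\infty)$$

for $u,u'\in\mathbb U$ and $m\in\mathbb N\cup\{\infty\}$, where $c$ now also depends on $\mathcal L$. By the Arzelà–Ascoli theorem, any sequence of feasible pairs, for $(P)$ or for $(P_m)$ with $m\to\infty$, has a subsequence converging uniformly to a feasible pair for $(P)$. The velocities converge weakly, and $J$ is lower semicontinuous along this subsequence by $(O2)$. Hence $(P)$ has a solution $\bar u$, and $\liminf_mV_m\ge V$.

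Let $u_m$ be the piecewise affine interpolant of $\bar u$. Then $u_m\in\mathbb U$ and $u_m\to\bar u$ in $W^{1,2}$. Also $x_m^{u_m}=x_m^{\bar u}$, because (1.2) uses only nodal values. Let $E$ be the set given by Theorem 3.4 or 3.5 for $\bar u$. Along $m\notin E$,

$$V_m\le J[x_m^{\bar u},u_m]\to V.$$

This proves i), ii) and the first part of iii).

Under strong convexity, split $J$ into $\mu\|(\dot x,\dot u)\|_{L^2}^2$ and a remainder. Both parts are lower semicontinuous along the subsequence, and their sum converges to its value at the limit. So the norms of the velocities converge, and the weak convergence is strong.

For iv), let $F(t,\cdot,\mathrm u)=N_{C(t)}$ with $C$ as in Theorem 4.2, and take $\varphi=0$ and $\ell=\|\dot x\|^2+\|\dot u\|^2$. By weak convergence, $V_m-V=\|\dot x_m-\dot x\|_{L^2}^2+o(1)$. This is at least $10^{-10}+o(1)$ along $E^*$. △
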